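\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\contrib}[1]{\medskip\noindent$\diamond$ {\bf #1}}

\title{Local Methods in Federated Learning Solve\\ Either a Convex Problem or a PPAD-Hard One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the problem that a local training method solves when the losses are smooth, strongly convex and heterogeneous. For methods that run finitely many gradient steps with fixed coefficients from the broadcast model, one linear matrix inequality decides between two outcomes. If it is feasible, the fixed points of the method are the minimizers of an explicit convex objective. For local gradient descent, this is the mixture objective of Hanzely and Richt\'arik, with the loss averaged along the local trajectory and completed by a conjugate term. If it is infeasible, two devices can simulate an arbitrary Lipschitz fixed-point problem. Finding an approximate fixed point is then PPAD-hard, and every protocol needs a number of bits exponential in the dimension. We locate the boundary for local momentum and for first-order MAML. We also prove that every local method whose conditioning beats that of local gradient descent by more than an absolute constant factor lies on the hard side.
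\end{abstract}

\section{Introduction}

When training data are spread over many devices, a message usually costs far more than a gradient evaluation. Federated learning (FL) therefore lets each device take several optimization steps between two communications~\cite{fedavg}. If the devices hold different data, these steps change the point to which training converges, and with it the problem being solved.

\subsection{Local methods and the mixture objective}

The standard goal of FL is to minimize $\frac1n\sum_{i=1}^n f_i(w)$ over $w\in\R^d$, where $f_i$ is the loss of device $i$. Local gradient descent (LGD), the deterministic core of FedAvg, generally converges to a different point~\cite{fixedpoint,fedsplit}. Hanzely and Richt\'arik~\cite{mixture} asked which problem it solves instead. They proposed the mixture objective
\begin{equation}\label{eq:mixture}
\min_{x_1,\dots,x_n\in\R^d}\ \frac1n\sum_{i=1}^n f_i(x_i)+\lambda\psi(x),
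\qquad \psi(x):=\frac1{2n}\sum_{i=1}^n\norm{x_i-\bar x}^2,
\end{equation}
where $\bar x$ is the average of the $x_i$. They showed that L2GD, a randomized relative of LGD with partial averaging, is stochastic gradient descent on~\eqref{eq:mixture}. Its communication cost falls as $\lambda$ decreases. They expected a similar benefit from other forms of personalization, and pointed out that the optimality conditions of~\eqref{eq:mixture} closely resemble model-agnostic meta-learning (MAML)~\cite{maml}. Optimal methods for~\eqref{eq:mixture} followed in~\cite{lower}.

\subsection{Some issues with current answers}

The first issue is that~\eqref{eq:mixture} describes L2GD, which reaches only a neighborhood of the minimizer. It does not identify the limit of LGD itself. Exact surrogate objectives are known for quadratic losses~\cite{charles-konecny}, and for special losses whose local updates are gradient fields~\cite{charles-rush}. As~\cite{charles-rush} shows, local updates need not be gradient fields. Other work studies the bias of the limit, and what is gained in return for it~\cite{fixedpoint,patel,wang}.

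The second issue is that LGD is only one of many local methods. Devices use momentum, stepsize schedules and proximal terms~\cite{fedprox}, or report only their last gradient, as in first-order MAML and its federated version~\cite{maml,perfedavg}. It is tempting to regard each of these as a solver for some personalized objective that has yet to be written down. We ask whether this is right:
\begin{quote}\em
Which local methods solve an optimization problem, what is that problem, and what do the remaining methods compute?
\end{quote}

\section{Contributions}

We answer these questions for the fixed-coefficient local methods of Definition~\ref{def:method}. The losses are $L$-smooth and $\mu$-strongly convex, $\kappa:=L/\mu$, and no similarity between devices is assumed.

\contrib{A dichotomy.} To a method with $H$ local steps we attach a linear matrix inequality of order $H+1$. We call the method \emph{tame} if the inequality is feasible and \emph{wild} otherwise. A tame method solves an explicit convex problem, and its fixed points can be approximated in a number of rounds independent of $d$ (Thm.~\ref{thm:tame}). For a wild method, finding an approximate fixed point is PPAD-hard and takes $2^{\Omega(d)}$ bits, already with two devices (Thm.~\ref{thm:wild}). There is no intermediate case. The inequality is of a familiar kind: it is a sector condition as in~\cite{lessard}, and it parallels algebraic stability of Runge--Kutta methods~\cite{burrage,hundsdorfer}. Our main result is that \emph{every} failure of this inequality produces an intractable problem. A sharp transition to PPAD-hardness was recently found in the different setting of performative prediction~\cite{performative}.

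\contrib{The problem solved by LGD.} For stepsizes $\gamma\le1/L$, the limit of LGD is the exact minimizer of a convex objective in which the devices are penalized by the same $\psi$ as in~\eqref{eq:mixture}, with $\lambda=1/(\gamma H)$ (Thm.~\ref{thm:lgd}). The result covers full and partial averaging. We build the objective from Fenchel gaps, following the Brezis--Ekeland--Nayroles principle for gradient flows~\cite{brezis,nayroles}.

\contrib{Wild methods have no hidden objective.} A wild method reproduces any Lipschitz fixed-point problem on a ball (Thm.~\ref{thm:sim}). This rules out a convex objective. It also rules out, unconditionally, any smooth nonconvex sum of local objectives with subexponential parameters (Cor.~\ref{cor:noobj}).

\contrib{Accelerated local solvers are wild.} On quadratics, $H$ steps of LGD reduce the condition number seen by the server to about $\kappa/H$, and an accelerated solver reduces it to about $\kappa/H^2$. We prove that no tame method gets below $\kappa/(\mathrm eH)$ (Thm.~\ref{thm:speed}). Nesterov's method was known to be unstable under perturbations~\cite{attia}. Our result applies to every way of accelerating within the class.

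\contrib{Exact thresholds.} Local heavy-ball momentum $\beta$ is tame for all $H$ and $\mu$ exactly when $\gamma L\le 2(1-\beta)^2/(1+\beta)$ (Cor.~\ref{cor:momentum}). First-order MAML turns wild at an explicit inner stepsize, asymptotic to $4/(L\sqrt\kappa)$ (Thm.~\ref{thm:maml}). For this close relative of~\eqref{eq:mixture}, more personalization makes communication exponentially more expensive.

\section{Formulations Solved by Local Methods}

\subsection{Technical preliminaries}

We fix $0<\mu<L$ and work under the following assumption. Norms are Euclidean, and $f^*$ is the convex conjugate of $f$. All proofs are in the Appendix.

\begin{assumption}\label{as:main}
Every $f_i:\R^d\to\R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{definition}\label{def:method}
A \emph{local method} with $H$ steps consists of a strictly lower triangular matrix $A=(a_{kj})\in\R^{H\times H}$ and a vector $b\in\R^H$, with $a_{k+1,k}\ne0$ for $k<H$ and $b_H\neq0$. A device with loss $f$ that receives the model $w$ computes
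\begin{equation}\label{eq:run}
x_k=w-\sum_{j<k}a_{kj}g_j,\qquad g_k=\nabla f(x_k),\qquad k=1,\dots,H,
\end{equation}
and reports $G_f(w):=\sum_k b_kg_k$. The server receives $G(w):=\frac1n\sum_iG_{f_i}(w)$. We call $w$ a \emph{fixed point} if $G(w)=0$, and an \emph{$\eps$-fixed point} if $\norm{G(w)}\le\eps$.
\end{definition}

The nonvanishing conditions say that each gradient is used in the step that follows it. The server may update $w\leftarrow w-\eta G(w)$ or use another optimizer~\cite{reddi}; this choice does not affect the equation $G(w)=0$. LGD has $a_{kj}=b_j=\gamma$ for $j<k$, and $\eta=1$. First-order MAML has $a_{kj}=\alpha$ for $j<k$, and $b=(0,\dots,0,1)$. The class also contains local stepsize schedules, local momentum restarted in each round, and FedProx with finitely many inner gradient steps.

On the loss $\frac c2\norm{x}^2$ we have
\[
x_k=p_k(c)\,w,\qquad G_f(w)=q(c)\,w,
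\]
where $p_k$ and $q$ are polynomials of degrees exactly $k-1$ and $H$, and $q(0)=0$. Replacing $b$ by $-b$ changes no fixed point. We therefore always assume that $q(c)>0$ for some $c\in(\mu,L)$.

Now regard $w$ and $g=(g_1,\dots,g_H)$ as free variables, and put
\begin{equation}\label{eq:ys}
x_k:=w-\sum_{j<k}a_{kj}g_j,\qquad y_k:=\frac{Lx_k-g_k}{L-\mu},\qquad s_k:=g_k-\mu x_k .
\end{equation}
For $\omega\in\R^H$ define the quadratic form
\[
Q_\omega(w,g):=\sum_{k=1}^H b_k\ip{w}{g_k}-\sum_{k=1}^H\omega_k\ip{y_k}{s_k}.
\]

\begin{definition}
A local method is \emph{tame} for $(\mu,L)$ if $Q_\omega$ is positive semidefinite for some $\omega\ge0$, called a \emph{certificate}. Otherwise it is \emph{wild}.
\end{definition}

The form is a sum over coordinates, so it suffices to check scalar $w,g_1,\dots,g_H$. Tameness is thus a linear matrix inequality in $\omega$ that does not involve $n$, $d$ or the data.

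For statements about complexity we need a scale. An instance is \emph{normalized} if the minimizers of all $f_i$, and at least one fixed point, lie in the unit ball. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the method, $\mu$ and $L$.

\subsection{Characterization of fixed points}

We begin with LGD. In each round, device $i$ moves its model $z_i$ to $(1-\theta)z_i+\theta\bar z$ and then takes $H$ gradient steps of size $\gamma$. Ordinary LGD has $\theta=1$, and $\theta<1$ gives partial averaging as in~\cite{mixture}.

\begin{theorem}\label{thm:lgd}
Let $0<\gamma\le1/L$, $0<\theta\le1$ and $\lambda:=\theta(2-\theta)/(\gamma H)$. For variables $x_{i,2},\dots,x_{i,H+1}\in\R^d$, $i=1,\dots,n$, write
\[
z_i:=x_{i,H+1},\qquad x_{i,1}:=(1-\theta)z_i+\theta\bar z,\qquad g_{i,k}:=(x_{i,k}-x_{i,k+1})/\gamma .
\]
Then the function
\begin{equation}\label{eq:lgdobj}
\frac1{nH}\sum_{i=1}^n\sum_{k=1}^H\Big[f_i(x_{i,k})+f_i^*(g_{i,k})-\frac\gamma2\norm{g_{i,k}}^2\Big]+\lambda\psi(z)
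\end{equation}
is convex, and the local iterates of LGD converge to its unique minimizer.
\end{theorem}

This gives an exact form to the interpretation in~\cite{mixture}: at a fixed stepsize, more local steps mean a smaller penalty on disagreement.

A similar objective exists for every tame method. The function $f_i-\frac\mu2\norm{\cdot}^2$ is convex and $(L-\mu)$-smooth, so there is a closed proper convex function $h_i$ with
\begin{equation}\label{eq:h}
h_i^*=\Big(f_i-\frac\mu2\norm{\cdot}^2\Big)^*-\frac{\norm{\cdot}^2}{2(L-\mu)} .
\end{equation}

\begin{theorem}\label{thm:tame}
Let the method be tame with certificate $\omega$. Then all $\omega_k$ are positive, and the following hold.
\begin{enumerate}
\item[(i)] Define $y_{i,k},s_{i,k}$ from $w$ and $g_i=(g_{i,1},\dots,g_{i,H})$ by~\eqref{eq:ys}. The problem
\begin{equation}\label{eq:program}
\min_{w,g_1,\dots,g_n}\ \frac1n\sum_{i=1}^n\Big[\sum_{k=1}^H\omega_k\big(h_i(y_{i,k})+h_i^*(s_{i,k})\big)+Q_\omega(w,g_i)\Big]
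\quad\text{s.t.}\quad\sum_{i,k}b_kg_{i,k}=0
\end{equation}
is convex. If a fixed point exists, the minimizers are exactly the fixed points $w$ together with their local gradients~\eqref{eq:run}.
\item[(ii)] The map $G$ is monotone. On normalized instances and for $\eps\le\frac12$, an $\eps$-fixed point can be found in $O(\eps^{-2}\log\frac1\eps)$ rounds, with $O(d\log\frac d\eps)$ bits per device and round.
\item[(iii)] If the method is also tame for some $(\mu',L')$ with $0<\mu'<\mu$ and $L'>L$, then $G$ is strongly monotone. The fixed point is then unique, and $w\leftarrow w-\eta G(w)$ converges to it linearly for small $\eta>0$.
\end{enumerate}
\end{theorem}

Like~\eqref{eq:mixture}, problem~\eqref{eq:program} combines convex functions private to each device with a convex quadratic that does not depend on the data.

\section{Wild Local Methods}

\subsection{The dynamics of a wild method}

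One might hope that wildness only reflects a weakness of the certificate. The next theorem shows that it removes all structure from the fixed-point problem. Let $\mathbb B^m$ be the closed unit ball of $\R^m$.

\begin{theorem}\label{thm:sim}
Let the method be wild, and let $\Lambda\ge1$ and $\delta>0$. There are $r\in\mathbb N$, $\tau>0$ and $K\ge1$ with the following property. For every $m$ and all $\Lambda$-Lipschitz maps $\Phi_1,\Phi_2:\R^m\to\mathbb B^m$, there are losses $f_1,f_2$ on $\R^d$, $d=rm+1$, that satisfy Assumption~\ref{as:main} and such that $f_i$ depends only on $\Phi_i$. Write
\[
\Phi:=\tfrac12(\Phi_1+\Phi_2),\qquad D:=\sup_u\norm{\Phi_1(u)-\Phi_2(u)},\qquad w=(u,w')\in\R^m\times\R^{d-m}.
\]
\begin{enumerate}
\item[(i)] The minimizers of $f_1$ and $f_2$, and some fixed point, have norm at most $K$.
\item[(ii)] If $\norm{G(w)}\le1/K$, then $\norm{u-\Phi(u)}+\norm{w'}\le K\norm{G(w)}+\delta D$.
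\item[(iii)] If $\Phi_1=\Phi_2$, then $G(u,0)=\big(\tau(u-\Phi(u)),\,0\big)$ whenever $\norm u\le2$.
\end{enumerate}
\end{theorem}

When $\Phi_1=\Phi_2$, the fixed points of the method are therefore exactly the points $(u,0)$ with $u=\Phi(u)$.

The construction has three parts. One coordinate acts as a clock, so that a single strongly convex loss shows a different Hessian at each local step. These Hessians are tuned so that the averaged response of two mirrored devices almost vanishes on a subspace. A small perturbation at the last step then prescribes $G$ on that subspace.

\subsection{Communication and computational complexity}

A protocol below may be randomized, may use any number of rounds and unlimited local computation, and need not run the local method at all. Each device knows its own loss, and the protocol must succeed with probability at least $2/3$.

\begin{theorem}\label{thm:wild}
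Let the method be wild and let $n=2$. There is $\eps_0>0$, depending only on the method, $\mu$ and $L$, such that the following hold.
\begin{enumerate}
\item[(i)] Some instance has exactly three fixed points. Another has a unique fixed point, which is unstable under $w\leftarrow w-\eta G(w)$ for every $\eta>0$.
\item[(ii)] Every protocol that finds an $\eps_0$-fixed point on all normalized instances exchanges $2^{\Omega(d)}$ bits in the worst case.
\item[(iii)] If $A,b,\mu,L$ are rational, finding an $(\eps_0/\sqrt d)$-fixed point of a normalized instance is PPAD-hard. The losses can be given as formulas of size $O(d)$, built from rational constants, arithmetic operations and finitely many fixed univariate splines.
\end{enumerate}
\end{theorem}

A continuous monotone map on $\R^d$ has a convex zero set. By Thm.~\ref{thm:tame}(ii) and Thm.~\ref{thm:wild}(i), \emph{a method is tame if and only if its fixed points form a convex set on every instance.} In particular, no convex problem describes a wild method, however many auxiliary variables it has. Giving up convexity does not help.

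\begin{corollary}\label{cor:noobj}
Let the method be wild and let $P\ge2$. Suppose that each device $i\in\{1,2\}$ assigns to its loss a function $\Psi_i:\R^N\to\R$, $N\le P$, with a $P$-Lipschitz gradient and $\norm{\nabla\Psi_i(0)}\le P$. Suppose that on every normalized instance, $\Psi:=\Psi_1+\Psi_2$ satisfies $\Psi(0)-\inf\Psi\le P$, and that the first $d$ coordinates of any $z$ with $\norm{\nabla\Psi(z)}\le1/P$ form an $\eps_0$-fixed point. Then $P\ge2^{\Omega(d)}$.
\end{corollary}

\begin{remark}
These are worst-case statements, and $\eps_0$ may be very small. They are consistent with guarantees that a local method reaches a neighborhood of the minimizer of some objective, such as those for first-order MAML in~\cite{moreau}.
\end{remark}

\section{Local Methods with Acceleration and Personalization}

\subsection{A limit on what local steps can gain}

If all devices have the same quadratic loss, the Jacobian of $G$ has eigenvalues $q(c)$, where $c$ ranges over the eigenvalues of the Hessian. The ratio $\max_{[\mu,L]}q/\min_{[\mu,L]}q$ is thus the worst condition number that the server faces on such instances. Local steps save rounds by reducing it~\cite{charles-konecny}.

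\begin{theorem}\label{thm:speed}
Every tame method with $H\le\kappa$ steps satisfies
\[
q(L/H)\ \ge\ \frac{\kappa}{\mathrm eH}\,q(\mu).
\]
\end{theorem}

LGD with $\gamma=1/L$ has $q(c)=1-(1-c/L)^H$, so its ratio is at most $1+\kappa/H$. Hence \emph{LGD is optimal among tame methods up to a factor $2\mathrm e$.} With $H\approx L/\lambda$ steps, the ratio $\kappa/H\approx\lambda/\mu$ is the one that appears in the communication bound of L2GD~\cite{mixture}.

The Chebyshev iteration achieves a ratio of at most $1+\kappa/H^2$. This is below $\kappa/(\mathrm eH)$ when $4\le H\le\kappa/9$. In that range every local method with the Chebyshev polynomial is wild, whether it uses momentum or long steps.

\subsection{Local momentum}

For ill-conditioned losses the test for tameness has a closed form.

\begin{theorem}\label{thm:uniform}
Let $\sum_kb_k>0$ and $M:=\operatorname{Diag}(b)(A+\frac1LI)$. If $g^\top Mg\ge0$ for all $g\in\R^H$, the method is tame for every $\mu\in(0,L)$. Otherwise it is wild for all sufficiently small $\mu>0$.
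\end{theorem}

\begin{corollary}\label{cor:momentum}
Let $0\le\beta<1$ and $\gamma>0$.
\begin{enumerate}
\item[(i)] Consider the heavy-ball steps $x_{k+1}=x_k-\gamma g_k+\beta(x_k-x_{k-1})$ with $x_0=x_1=w$ and report $w-x_{H+1}$. If
\[
\gamma L\le\frac{2(1-\beta)^2}{1+\beta},
\]
the method is tame for all $H$ and $\mu$. Otherwise, for every large enough $H$, it is wild for all sufficiently small $\mu$.
\item[(ii)] Consider Nesterov's steps $z_{k+1}=x_k-g_k/L$, $x_{k+1}=z_{k+1}+\beta(z_{k+1}-z_k)$ with $z_1=x_1=w$ and report $w-z_{H+1}$. If $\beta\ge0.9$ and $H\ge4$, the method is wild for all sufficiently small $\mu$.
\end{enumerate}
\end{corollary}

For $\beta=0$, part (i) shows that LGD is tame up to $\gamma=2/L$. For $\beta=0.9$ the threshold is $\gamma=1/(95L)$, although the local solver converges on every single loss for $\gamma<1/(5L)$~\cite{ghadimi}.

\subsection{First-order MAML}

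\begin{theorem}\label{thm:maml}
First-order MAML with $H-1\ge1$ adaptation steps of size $\alpha\in(0,1/L)$ is tame if and only if
\begin{equation}\label{eq:angles}
(H-1)\arcsin\frac{\alpha(L-\mu)}{2-\alpha(L+\mu)}+\arcsin\frac{L-\mu}{L+\mu}\le\frac\pi2 .
\end{equation}
For one adaptation step, this is equivalent to
\[
\alpha\le\alpha_\star:=\frac{4\sqrt{\mu L}}{(L+\mu)(L-\mu+2\sqrt{\mu L})}.
\]
\end{theorem}

We have $\alpha_\star<1/L$ for every $\kappa>1$, and $\alpha_\star\sim4/(L\sqrt\kappa)$ as $\kappa\to\infty$. To compare with~\eqref{eq:mixture}, put $\alpha=1/\lambda$. Both formulations ask for $\sum_i\nabla f_i(x_i)=0$, with
\[
x_i=w-\tfrac1\lambda\nabla f_i(x_i)\quad\text{(mixture)},\qquad
x_i=w-\tfrac1\lambda\nabla f_i(w)\quad\text{(first-order MAML)}.
\]
The first system becomes easier as $\lambda$ decreases~\cite{mixture,lower}. The second can be solved at a linear rate for $\lambda>1/\alpha_\star$, and requires exponential communication for $L<\lambda<1/\alpha_\star$.

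\section{Possible Extensions}

Definition~\ref{def:method} excludes adaptive local optimizers and state kept between rounds. Control variates~\cite{scaffold,proxskip} use such state to make the standard FL solution a fixed point, so Thm.~\ref{thm:speed} does not restrict them. Exact proximal steps and persistent momentum lead to matrices $A$ that are not strictly triangular. Thm.~\ref{thm:tame}(i) holds for any $A$ with a positive certificate, by the same proof, but we have not proved the converse there. It would also be useful to find the best value of $\eps_0$ for particular methods, and the boundary of tameness under Hessian similarity or for generalized linear models.

\begin{thebibliography}{99}\small
\bibitem{performative} I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.
\bibitem{attia} A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.
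\bibitem{brezis} H. Brezis, I. Ekeland. Un principe variationnel associ\'e \`a certaines \'equations paraboliques. C. R. Acad. Sci. Paris 282, 1976.
\bibitem{burrage} K. Burrage, J. C. Butcher. Stability criteria for implicit Runge--Kutta methods. SIAM J. Numer. Anal. 16, 1979.
\bibitem{charles-konecny} Z. Charles, J. Kone\v{c}n\'y. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.
\bibitem{charles-rush} Z. Charles, K. Rush. Iterated vector fields and conservatism, with applications to federated learning. ALT, 2022.
\bibitem{pure} A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. FOCS, 2022.
\bibitem{perfedavg} A. Fallah, A. Mokhtari, A. Ozdaglar. Personalized federated learning with theoretical guarantees: a model-agnostic meta-learning approach. NeurIPS, 2020.
\bibitem{maml} C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.
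\bibitem{gkp} A. Ganor, Karthik C. S., D. P\'alv\"olgyi. On communication complexity of fixed point computation. ACM Trans. Econ. Comput. 9, 2021.
\bibitem{ghadimi} E. Ghadimi, H. R. Feyzmahdavian, M. Johansson. Global convergence of the heavy-ball method for convex optimization. European Control Conference, 2015.
\bibitem{gustafson} K. Gustafson. The angle of an operator and positive operator products. Bull. Amer. Math. Soc. 74, 1968.
\bibitem{lower} F. Hanzely, S. Hanzely, S. Horv\'ath, P. Richt\'arik. Lower bounds and optimal algorithms for personalized federated learning. NeurIPS, 2020.
\bibitem{mixture} F. Hanzely, P. Richt\'arik. Federated learning of a mixture of global and local models. arXiv:2002.05516, 2020.
\bibitem{hundsdorfer} W. H. Hundsdorfer, M. N. Spijker. A note on B-stability of Runge--Kutta methods. Numer. Math. 36, 1981.
\bibitem{scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, A. T. Suresh. SCAFFOLD: stochastic controlled averaging for federated learning. ICML, 2020.
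\bibitem{lessard} L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26, 2016.
\bibitem{fedprox} T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, V. Smith. Federated optimization in heterogeneous networks. MLSys, 2020.
\bibitem{fixedpoint} G. Malinovsky, D. Kovalev, E. Gasanov, L. Condat, P. Richt\'arik. From local SGD to local fixed-point methods for federated learning. ICML, 2020.
\bibitem{fedavg} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
\bibitem{moreau} K. Mishchenko, S. Hanzely, P. Richt\'arik. Convergence of first-order algorithms for meta-learning with Moreau envelopes. arXiv:2301.06806, 2023.
\bibitem{proxskip} K. Mishchenko, G. Malinovsky, S. Stich, P. Richt\'arik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! ICML, 2022.
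\bibitem{nayroles} B. Nayroles. Deux th\'eor\`emes de minimum pour certains syst\`emes dissipatifs. C. R. Acad. Sci. Paris 282, 1976.
\bibitem{patel} K. K. Patel, M. Glasgow, A. Zindari, L. Wang, S. U. Stich, Z. Cheng, N. Joshi, N. Srebro. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. COLT, 2024.
\bibitem{fedsplit} R. Pathak, M. J. Wainwright. FedSplit: an algorithmic framework for fast federated optimization. NeurIPS, 2020.
\bibitem{reddi} S. Reddi et al. Adaptive federated optimization. ICLR, 2021.
\bibitem{rivlin} T. J. Rivlin. On the maximum modulus of polynomials. Amer. Math. Monthly 67, 1960.
\bibitem{taylor} A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. 161, 2017.
\bibitem{wang} M. Wang. Faster to the wrong answer: the price of local updates in federated optimization. arXiv:2611.24057, 2026.
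\bibitem{wells} J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. J. Differential Geom. 8, 1973.
\end{thebibliography}

\appendix
\part*{Appendix}

\section{Missing Lemmas and Proofs}

\subsection{Linearization of a local method}

A tuple $\bB=(B_1,\dots,B_H)$ of symmetric matrices of a common size is \emph{admissible} if all their eigenvalues lie in $(\mu,L)$. Define
\[
X_k:=I-\sum_{j<k}a_{kj}B_jX_j,\qquad J(\bB):=\sum_kb_kB_kX_k .
\]
The run~\eqref{eq:run} with $g_k=B_kx_k$ has $x_k=X_kw$ and reports $J(\bB)w$. The matrix $J(\bB)$ need not be symmetric.

We use the following elementary fact.
\begin{itemize}
\item[(F)] Fix $x\ne0$. As $B$ ranges over symmetric matrices with spectrum in $(l,l')$, the vector $Bx$ ranges over the open ball with center $\frac{l+l'}2x$ and radius $\frac{l'-l}2\norm x$.
\end{itemize}
One inclusion follows from $\norm{B-\frac{l+l'}2I}<\frac{l'-l}2$. For the other, let $B-\frac{l+l'}2I$ be a multiple of the identity or of a Householder reflection.

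\begin{lemma}\label{lem:dual}
A method is tame if and only if $v^\top J(\bB)v\ge0$ for all admissible $\bB$ and all $v$.
\end{lemma}

\begin{proof}
In a run with $w=v$ and $g_k=B_kx_k$ we have $\ip{y_k}{s_k}\ge0$. A certificate therefore gives $v^\top J(\bB)v\ge Q_\omega(v,g)\ge0$.

For the converse we use Gram matrices, as in performance estimation~\cite{taylor}. Let $M_0,M_1,\dots,M_H$ be the symmetric matrices of the scalar forms $w\,b^\top g,\ y_1s_1,\dots,y_Hs_H$. Suppose that the convex cone
\[
\{(\operatorname{tr}M_0Z,\dots,\operatorname{tr}M_HZ):Z\succeq0\}
\]
misses the open orthant $\{t_0<0,\ t_1>0,\dots,t_H>0\}$. Separation gives a nonzero $(\omega_0,\omega)\ge0$ with $\omega_0M_0-\sum_k\omega_kM_k\succeq0$. Choose $c\in(\mu,L)$ with all $p_k(c)\neq0$. The scalar run with $w=1$ and $g_k=cx_k$ has all $y_ks_k>0$, which excludes $\omega_0=0$. So the method is tame.

For a wild method, the two sets therefore meet. Factoring the corresponding $Z$ gives vectors $w,g_k\in\R^{H+1}$ with $\ip w{\sum_kb_kg_k}<0$ and $\ip{y_k}{s_k}>0$ for all $k$. The latter inequality says that $\norm{g_k-\frac{L+\mu}2x_k}<\frac{L-\mu}2\norm{x_k}$. By (F), $g_k=B_kx_k$ for some admissible $\bB$, and then $w^\top J(\bB)w<0$.
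\end{proof}

\subsection{Proof of Theorem~\ref{thm:lgd}}

Each $f_i^*$ is $\frac1L$-strongly convex and $\gamma\le1/L$, so~\eqref{eq:lgdobj} is convex. Summing the identities
\[
\gamma\ip{x_{i,k}}{g_{i,k}}=\tfrac12\norm{x_{i,k}}^2-\tfrac12\norm{x_{i,k+1}}^2+\tfrac{\gamma^2}2\norm{g_{i,k}}^2
\]
and using $\frac1{2n}\sum_i(\norm{z_i}^2-\norm{x_{i,1}}^2)=(1-(1-\theta)^2)\psi(z)$, we find that~\eqref{eq:lgdobj} equals
\[
\frac1{nH}\sum_{i,k}\big[f_i(x_{i,k})+f_i^*(g_{i,k})-\ip{x_{i,k}}{g_{i,k}}\big].
\]
By the Fenchel--Young inequality this is nonnegative. It vanishes exactly when $g_{i,k}=\nabla f_i(x_{i,k})$ for all $i,k$, that is, when the variables form a round of LGD that starts and ends at $z$. The averaging step is nonexpansive on $\R^{nd}$, and each gradient step is a $(1-\gamma\mu)$-contraction. Hence exactly one such round exists, and LGD converges to it. \qed

\subsection{Proof of Theorem~\ref{thm:tame}}

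If $\omega_H=0$, then $g_H$ enters $Q_\omega$ only through $b_H\ip w{g_H}$, so $Q_\omega$ takes negative values. Suppose next that $\omega_k=0<\omega_{k+1}$. Take scalars $w=0$, $g_j=0$ for $j<k$, $g_k=1$, and $g_j=cx_j$ for $j>k$, with $c\in(\mu,L)$. Since $x_{k+1}=-a_{k+1,k}\neq0$,
\[
Q_\omega=-\frac{(L-c)(c-\mu)}{L-\mu}\sum_{j>k}\omega_jx_j^2<0,
\]
again a contradiction. So all $\omega_k$ are positive.

(i) The objective is convex because $Q_\omega$ is positive semidefinite. On the feasible set the terms $b_k\ip w{g_{i,k}}$ sum to zero, so the objective equals
\[
\frac1n\sum_{i,k}\omega_k\big[h_i(y_{i,k})+h_i^*(s_{i,k})-\ip{y_{i,k}}{s_{i,k}}\big]\ \ge\ 0 .
\]
Equality holds exactly when $y_{i,k}\in\partial h_i^*(s_{i,k})$ for all $i,k$. We have $x_{i,k}=y_{i,k}+s_{i,k}/(L-\mu)$, so by~\eqref{eq:h} this means $s_{i,k}=\nabla f_i(x_{i,k})-\mu x_{i,k}$, or $g_{i,k}=\nabla f_i(x_{i,k})$. The constraint then reads $G(w)=0$.

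(ii) Run the method on one loss $f$ from two points, and denote differences by $\Delta$. Cocoercivity of $\nabla f-\mu I$ gives $\ip{\Delta y_k}{\Delta s_k}\ge0$. Hence
\begin{equation}\label{eq:mono}
\ip{\Delta w}{\Delta G_f}=Q_\omega(\Delta w,\Delta g)+\sum_k\omega_k\ip{\Delta y_k}{\Delta s_k}\ge0,
\end{equation}
and $G$ is monotone. By~\eqref{eq:run}, all $G_f$ have a Lipschitz constant $L_G$ that depends only on $A,b,L$.

Let $\nu=\eps/2$, let $w_\nu$ be the zero of the strongly monotone map $G+\nu I$, and let $w^\star$ be a fixed point in the unit ball. Monotonicity gives $\ip{-\nu w_\nu}{w_\nu-w^\star}\ge0$. Thus $\norm{w_\nu}\le1$ and $\norm{G(w_\nu)}\le\eps/2$. For $\eta=\nu/(L_G+\nu)^2$, the map $w\mapsto w-\eta(G(w)+\nu w)$ is a contraction with factor $(1-\nu^2/(L_G+\nu)^2)^{1/2}$. Started at $0$, its iterates come within $\eps/(2L_G)$ of $w_\nu$ in $O(\eps^{-2}\log\frac1\eps)$ rounds.

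This remains true if each step has an error equal to a small multiple of $\eps^3$. The iterates are bounded, and so are the reports, because $G_{f_i}$ vanishes at the minimizer of $f_i$. Hence $O(\log\frac d\eps)$ bits per coordinate suffice.

(iii) Use~\eqref{eq:mono} with the certificate and the variables for $(\mu',L')$. Its first weight is positive and $\Delta x_1=\Delta w$. Expanding around $(\mu,L)$ gives
\[
\ip{L'\Delta x_1-\Delta g_1}{\Delta g_1-\mu'\Delta x_1}\ge(L'-L)(\mu-\mu')\norm{\Delta w}^2 .
\]
So $G$ is strongly monotone, and $I-\eta G$ is a contraction for small $\eta>0$. \qed

\subsection{Two lemmas for wild methods}

The first lemma reaches a degenerate linearization in a controlled way: exactly one direction loses positivity, and the local run turns that direction.

\begin{lemma}\label{lem:path}
Let the method be wild, and let $c\in(\mu,L)$ satisfy $q(c)>0$. There is a polygonal path $\bB(t)$, $t\in[0,1]$, of admissible tuples of $r\times r$ matrices, with $\bB(0)=(cI,\dots,cI)$, such that for $J(t):=J(\bB(t))$ and the first basis vector $e_1$:
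\begin{enumerate}
\item[(a)] $z^\top J(t)z>0$ for all $t\in[0,1]$ and all nonzero $z\perp e_1$;
\item[(b)] $e_1^\top J(t)e_1>0$ for $t<1$, and $e_1^\top J(1)e_1=0$;
\item[(c)] $X_H(1)e_1$ and $e_1$ are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dual}, the quadratic form of $J(\bB)$ takes a negative value for some admissible $\bB$. This forces $H\ge2$, since $H=1$ gives $J=b_1B_1$ with $b_1>0$.

Write each $B_k-cI$ in its spectral decomposition. Move from $(cI,\dots,cI)$ to $\bB$ by switching on the rank-one terms linearly, \emph{one at a time}. All tuples on this path are admissible. Changing only $B_k$, by a matrix $E$, changes $J$ by $P_kEX_k$, where $P_k$ and $X_k$ do not depend on $B_k$. So along each segment $J$ is affine, with a derivative of rank at most one.

The path starts at $J=q(c)I$. Let $t_*$ be the first time at which the form of $J$ is not positive definite, and let $t_-<t_*$ be the start of the segment that arrives there. The form at $t_*$ is positive semidefinite. It agrees with the form at $t_-$ on the kernel of $J(t_*)-J(t_-)$, which has codimension at most one. Its null space is therefore a line, spanned by a unit vector $v$.

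Discard the rest of the path, and prolong the current segment to a time $t_+>t_*$. For $t_+$ close to $t_*$ the tuples remain admissible, and the form is positive definite on $v^\perp$ throughout $[0,t_+]$. On $[t_-,t_+]$ the function $v^\top J(t)v$ is affine, positive at $t_-$ and zero at $t_*$. It is thus negative at $t_+$.

It remains to arrange (c). The polynomial $p_H$ is not constant. So we can choose $c'\in(\mu,L)$ such that $q>0$ on the closed interval between $c$ and $c'$, and $p_H(c')\ne v^\top X_H(t_*)v$. Decrease $t_+$ so that $p_H(c')\neq v^\top X_H(t)v$ on $[t_*,t_+]$. Append a $1\times1$ diagonal block to every matrix. Move this block from $c$ to $c'$ in an initial segment, simultaneously for all $k$, and then follow the old path.

Put $e=(v\cos\phi,\sin\phi)$. For $\phi=0$, the form is positive definite on $e^\perp$ along the whole path, and its value at $e$ is negative at time $t_+$. By compactness both statements hold for a small $\phi>0$. For this $\phi$, the value at $e$ is positive up to and including time $t_*$, because the new block contributes positively. Its first zero therefore lies in $(t_*,t_+)$. Stop the path there.

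If $X_He=\varkappa e$ at the endpoint, the last coordinate gives $\varkappa=p_H(c')$ and the others give $\varkappa=v^\top X_Hv$. This was excluded. Finally, reparametrize the path and conjugate by an orthogonal matrix that maps $e$ to $e_1$.
\end{proof}

The second lemma realizes a Lipschitz map as a normal derivative. It is a special case of Wells's extension theorem~\cite{wells}; we include a short proof.

\begin{lemma}\label{lem:ext}
If $\Phi:\R^m\to\R^m$ is $\Lambda$-Lipschitz, there is $\varphi:\R^m\times\R^m\to\R$ with a $\Lambda$-Lipschitz gradient such that $\varphi(u,0)=0$ and $\nabla\varphi(u,0)=(0,\Phi(u))$ for all $u$.
\end{lemma}

\begin{proof}
By scaling, let $\Lambda=1$. Define the closed convex function
\[
h(z):=\sup_{u}\Big\{\ip z{(u,\Phi(u))}-\tfrac12\norm u^2+\tfrac12\norm{\Phi(u)}^2\Big\}.
\]
At $z=(u_0,-\Phi(u_0))$, the expression in braces is a constant plus $\frac12\norm{\Phi(u)-\Phi(u_0)}^2-\frac12\norm{u-u_0}^2$. It is maximized at $u=u_0$, so $(u_0,\Phi(u_0))\in\partial h(u_0,-\Phi(u_0))$.

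The Moreau envelope $\hat h(x):=\min_z\{h(z)+\frac12\norm{x-z}^2\}$ therefore satisfies $\nabla\hat h(2u_0,0)=(u_0,\Phi(u_0))$. Put $\varphi(x):=\frac12\hat h(2x)-\frac12\norm x^2-\frac12\hat h(0)$. Its gradient $\nabla\hat h(2x)-x$ is $1$-Lipschitz because $2\nabla\hat h-I$ is nonexpansive. At $(u,0)$ the gradient equals $(0,\Phi(u))$, and hence $\varphi(u,0)=\varphi(0,0)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sim}}

The polynomials $p_k$ have distinct degrees. So we can fix a rational $c\in(\mu,L)$ such that $q(c)>0$ and $p_1(c),\dots,p_H(c)$ are distinct and nonzero. Take the path from Lemma~\ref{lem:path}.

Fix $C^2$ splines $\chi_1,\dots,\chi_H:\R\to[0,1]$ with disjoint compact supports that avoid $0$, such that $\chi_k=1$ near $p_k(c)$. Fix also a $C^2$ spline $\chi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,4]$ and $0$ on $[9,\infty)$.

We write a point of $\R^d$ as $(x,\sigma)$, where $x\in\R^{r\times m}$ carries the Frobenius norm and $\sigma\in\R$ is the clock. We decompose $x=e_1u^\top+z$ with $e_1^\top z=0$, so that $w'=(z,\sigma)$. Let $S:=2e_1e_1^\top-I$.

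We will choose $t_0<1$ close to $1$, then a small $\rho\le1$ and a large $R\ge2$, and finally a large $T$. The letter $C$ denotes constants that depend only on the objects fixed so far. In particular, they do not depend on $m,\Phi_i,\Lambda,\delta,t_0,\rho,R$ or $T$.

\paragraph{Step 1: the perturbation.} Put
\[
\tau:=e_1^\top J(t_0)e_1>0,\qquad \xi:=X_H(t_0)e_1 .
\]
Then $\tau\to0$ as $t_0\to1$, and we require $\tau\Lambda\le1$. Let $\zeta$ be the vector in the span of $e_1$ and $\xi$ with $\zeta\perp\xi$ and $e_1^\top\zeta=1$. By Lemma~\ref{lem:path}(c), for $t_0$ near $1$ it exists, and $\norm\xi$, $\norm\xi^{-1}$ and $\norm\zeta$ are at most $C$.

Let $\varphi_i$ be given by Lemma~\ref{lem:ext} for $\Phi_i$, and define
\[
V_i(x):=-\frac\tau{b_H}\,\chi_0\Big(\frac{\norm x^2}{\norm\xi^2}\Big)\,\varphi_i\Big(\frac{x^\top\xi}{\norm\xi^2},\,x^\top\zeta\Big).
\]
This function vanishes for $\norm x\ge3\norm\xi$. Since $\varphi_i(0)=0$ and $\norm{\nabla\varphi_i(0)}\le1$, the quantities $|V_i|$, $\norm{\nabla V_i}$ and the Lipschitz constant of $\nabla V_i$ are at most $C\tau\Lambda$. With $\tilde\Phi_i(u):=\chi_0(\norm u^2)\Phi_i(u)$, Lemma~\ref{lem:ext} gives
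\begin{equation}\label{eq:inject}
b_H\nabla V_i(\xi u^\top)=-\tau\,\zeta\,\tilde\Phi_i(u)^\top\qquad\text{for all }u\in\R^m .
\end{equation}

\paragraph{Step 2: the losses.} To avoid unwanted fixed points far from the origin, we retrace the path slowly as $\norm x$ grows. Subdivide it into points $\bB^0=\bB(t_0),\bB^1,\dots,\bB^N=\bB(0)$ that include all corners, such that consecutive matrices differ by at most $\rho$ in operator norm.

Let $\ell_0:=(C_1R)^2$, with $C_1$ fixed in Step 3. Let $\operatorname{st}(t)$ equal $6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. For $\ell\ge0$ put
\[
\bB[\ell]:=\bB^0+\sum_{j=0}^{N-1}\operatorname{st}\Big(\frac{\ell}{2^j\ell_0}-1\Big)(\bB^{j+1}-\bB^j).
\]
This is a $C^2$ function with values on $\bB([0,t_0])$. It equals $\bB(t_0)$ for $\ell\le\ell_0$ and $\bB(0)$ for large $\ell$, and
\begin{equation}\label{eq:slow}
\ell\norm{B_k'[\ell]}+\ell^2\norm{B_k''[\ell]}\le C\rho .
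\end{equation}
The functions $U_k(x):=\frac12\ip x{(B_k[\norm x^2]-cI)x}$ have compact support. Differentiating and using~\eqref{eq:slow}, we get
\begin{equation}\label{eq:U}
\norm{\nabla U_k(x)-(B_k[\norm x^2]-cI)x}\le C\rho\norm x,\qquad
\norm{\nabla^2U_k(x)-(B_k[\norm x^2]-cI)}\le C\rho,
\end{equation}
where $r\times r$ matrices act by left multiplication. Let $U_{i,k}:=U_k$ for $k<H$, and $U_{i,H}:=U_H+V_i$. Define
\[
\hat f_i(x,\sigma):=\frac c2\norm x^2+\frac c2(\sigma+T)^2+\sum_{k=1}^H\chi_k\Big(\frac{\sigma+T}T\Big)U_{i,k}(x),
\]
and set $f_1(x,\sigma):=\hat f_1(x,\sigma)$ and $f_2(x,\sigma):=\hat f_2(Sx,-\sigma)$.

The gradient of $\hat f_i$ is Lipschitz. At almost every point, its Hessian is the sum of two terms. The first is block diagonal. Its $\sigma$-block is $c$, and its $x$-block is a convex combination of $cI$ and a matrix from the path. By compactness, its spectrum lies in a fixed closed subinterval of $(\mu,L)$.

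The second term has norm at most $C(\rho+\tau\Lambda)+O(1/T)$. The $O(1/T)$ comes from derivatives of the $\chi_k$; here and in Step 3, its constant may depend on $t_0,\rho,R$, but not on $m$ or $\Phi_i$. So Assumption~\ref{as:main} holds once $\tau\Lambda$ and $\rho$ are small and $T$ is large. All $\chi_k$ with $k\ge1$ vanish near $0$, so the minimizers of $f_1$ and $f_2$ are $(0,-T)$ and $(0,T)$.

\paragraph{Step 3: the clock.} The run on $f_2$ from $(x,\sigma)$ is the mirror image of the run on $\hat f_2$ from $(Sx,-\sigma)$. We have $\partial_\sigma\hat f_i=c(\sigma+T)+O(1/T)$ everywhere. The clock component of $G$ is therefore
\[
\tfrac12\big[q(c)(\sigma+T)-q(c)(-\sigma+T)\big]+O(1/T)=q(c)\sigma+O(1/T).
\]
For large $T$ this gives
\begin{equation}\label{eq:farclock}
\norm{G(x,\sigma)}\ge q(c)/2\qquad\text{if }|\sigma|\ge1 .
\end{equation}

Now let $|\sigma|\le1$. For large $T$, the number $p_k(c)(\sigma+T)/T$ lies in the interior of the set where $\chi_k=1$. By induction on $k$, the run on $\hat f_i$ has clock values satisfying $\sigma_k+T=p_k(c)(\sigma+T)$ exactly, and its $x$-gradient at step $k$ is
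\begin{equation}\label{eq:stepk}
g_k=cx_k+\nabla U_{i,k}(x_k).
\end{equation}
Thus $G(x,\sigma)=(\Gamma(x),q(c)\sigma)$ for $|\sigma|\le1$, with a map $\Gamma$ that does not depend on $\sigma$ or $T$.

By~\eqref{eq:U} and~\eqref{eq:stepk}, $\norm{g_k}\le C(\norm{x_k}+1)$, whatever the value of $\ell_0$. So there is an integer $C_1$, independent of $\ell_0$, such that
\begin{equation}\label{eq:bounded}
\norm{x_k}\le C_1\max\{\norm x,1\}\qquad\text{for all }k .
\end{equation}
This is the constant used in Step 2.

\paragraph{Step 4: no fixed points far away.} For a matrix $J$ put $\bar J:=\frac12(J+SJS)$. This matrix is block diagonal with respect to $e_1$ and $e_1^\perp$, with the same diagonal blocks as $J$. By Lemma~\ref{lem:path}(a,b) and compactness, there is $\nu>0$, depending on $t_0$, with $\ip x{\bar J(t)x}\ge\nu\norm x^2$ for all $t\le t_0$.

Let $\norm x\ge1$. By~\eqref{eq:slow} and~\eqref{eq:bounded},
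\[
\big\|(B_k[\norm{x_k}^2]-B_k[\norm x^2])x_k\big\|\le C\rho\,\norm{x_k}\,\Big|\log\frac{\norm{x_k}}{\norm x}\Big|\le C\rho\norm x,
\]
because $t|\log t|$ is bounded on $[0,C_1]$. With~\eqref{eq:U} and~\eqref{eq:stepk}, this gives
\[
\norm{g_k-B_k[\norm x^2]x_k}\le C(\rho\norm x+1).
\]
Propagating these errors through $H$ steps costs a constant factor. Since $\norm{Sx}=\norm x$, the same tuple appears for both devices. Hence
\[
\big\|\Gamma(x)-\bar J(\bB[\norm x^2])\,x\big\|\le C(\rho\norm x+1).
\]
Choose $\rho$ and $R$ so that $C(\rho+1/R)\le\nu/2$. Then
\begin{equation}\label{eq:far}
\ip x{\Gamma(x)}\ge\tfrac\nu2\norm x^2\qquad\text{if }\norm x\ge R .
\end{equation}
By Brouwer's theorem, $\Gamma$ has a zero $x^\star$ with $\norm{x^\star}<R$. The point $(x^\star,0)$ is a fixed point, which proves (i) for $K\ge\max\{R,T\}$.

\paragraph{Step 5: the field near the origin.} Let $\norm x\le R$. By~\eqref{eq:bounded}, all local iterates satisfy $\norm{x_k}^2\le\ell_0$. Every step is therefore linear with tuple $\bB(t_0)$, apart from the term $V_i$ in the last one. With $\bar J$ and $X_H$ evaluated at $t_0$,
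\[
\Gamma(x)=\bar Jx+\frac{b_H}2\big[\nabla V_1(X_Hx)+S\,\nabla V_2(X_HSx)\big].
\]
Here $X_Hx=\xi u^\top+X_Hz$ and $X_HSx=\xi u^\top-X_Hz$. Write $\zeta=e_1+\zeta'$ with $\zeta'\perp e_1$, so that $S\zeta=e_1-\zeta'$. Let $\tilde\Phi:=\frac12(\tilde\Phi_1+\tilde\Phi_2)$. Then~\eqref{eq:inject} and the Lipschitz bound on $\nabla V_i$ give
\begin{equation}\label{eq:core}
\Gamma(x)=\tau e_1\big(u-\tilde\Phi(u)\big)^\top+\bar Jz-\frac\tau2\zeta'\big(\tilde\Phi_1(u)-\tilde\Phi_2(u)\big)^\top+E,
\qquad\norm E\le C\tau\Lambda\norm z .
\end{equation}
Taking $z=0$ proves (iii), since $\tilde\Phi(u)=\Phi(u)$ for $\norm u\le2$.

By Lemma~\ref{lem:path}(a), $\ip z{\bar Jz}\ge\norm z^2/C$ uniformly in $t_0$. Take the inner product of~\eqref{eq:core} with $z$. For small $\tau\Lambda$ the term $E$ can be absorbed, and we obtain
\[
\norm z\le C(\norm{\Gamma(x)}+\tau D).
\]
The first row of~\eqref{eq:core} then gives
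\[
\tau\norm{u-\tilde\Phi(u)}\le\norm{\Gamma(x)}+C\tau\Lambda\norm z\le C\norm{\Gamma(x)}+C\tau^2\Lambda D .
\]
Moreover, $\norm{u-\Phi(u)}\le3\norm{u-\tilde\Phi(u)}$. This is clear for $\norm u\le2$, and otherwise follows from $\norm u+1\le3(\norm u-1)$. Altogether, for $\norm x\le R$ and $|\sigma|\le1$,
\[
\norm{u-\Phi(u)}+\norm z+|\sigma|\le\frac C\tau\norm{G(x,\sigma)}+C\tau\Lambda D .
\]
Our last requirement on $t_0$ is $C\tau\Lambda\le\delta$. Take $K\ge C/\tau$ so large that, by~\eqref{eq:farclock} and~\eqref{eq:far}, $\norm{G}\le1/K$ forces $|\sigma|<1$ and $\norm x<R$. This proves (ii). No parameter was chosen in terms of $m$, $\Phi_1$ or $\Phi_2$. \qed

\subsection{Proof of Theorem~\ref{thm:wild}}

Replacing $f_i(w)$ by $f_i(Kw)/K^2$ preserves Assumption~\ref{as:main} and replaces $G(w)$ by $G(Kw)/K$. This normalizes the instances of Thm.~\ref{thm:sim}. An $\eps$-fixed point of the normalized instance, with $\eps\le1/K^2$, then yields a point $u$ with
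\begin{equation}\label{eq:decode}
\norm{u-\Phi(u)}\le K^2\eps+\delta D .
\end{equation}
Dimensions not of the form $rm+1$ are handled by adding coordinates with loss $\frac c2\norm\cdot^2$.

\paragraph{Part (i).} Take $\Phi_1=\Phi_2=\Phi$. For $m=1$, the map $\Phi(u)=\max\{-1,\min\{1,2u\}\}$ has exactly three fixed points.

For $m=2$, let $u^\perp$ be $u$ rotated by a right angle, and let $\Phi(u)$ be the projection of $2(u+u^\perp)$ onto $\mathbb B^2$. Its only fixed point is $0$. By Thm.~\ref{thm:sim}(iii), near $0$ the server maps $(u,0)$ to $((1+\eta\tau)u+2\eta\tau u^\perp,0)$. This multiplies the norm by at least $1+\eta\tau$.

\paragraph{Part (ii).} We use the lower bound of Ganor, Karthik and P\'alv\"olgyi~\cite{gkp} for fixed points of the mean of two maps in the normalized Euclidean norm. After rescaling the cube, it reads as follows.
\begin{quote}
There are constants $\Lambda\ge1$ and $\eps_1\in(0,1]$ for which the following task has randomized communication complexity $2^{\Omega(m)}$. Two players hold $\Lambda$-Lipschitz maps $\Phi_1,\Phi_2$ of $[0,m^{-1/2}]^m$ into itself, and must find $u$ in this cube with $\norm{u-\frac12(\Phi_1(u)+\Phi_2(u))}\le\eps_1$.
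\end{quote}
Extend the maps to $\R^m$ by composing them with the projection onto the cube. Apply Thm.~\ref{thm:sim} with $\delta=\eps_1/8$. Each player builds their own loss without communication, and the first player also simulates the server.

Since $D\le2$, an $\eps_0$-fixed point with $\eps_0\le\eps_1/(4K^2)$ gives $\norm{u-\Phi(u)}\le\eps_1/2$ by~\eqref{eq:decode}. Projecting $u$ onto the cube does not increase this residual. The player who holds the result can round it and announce a solution with $O(m)$ more bits. Hence the protocol exchanges $2^{\Omega(m)}=2^{\Omega(d)}$ bits.

\paragraph{Part (iii).} We reduce from \textsc{Pure-Circuit}, which is PPAD-complete~\cite{pure}. An instance has $m$ nodes, each the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes subject to two kinds of gates.
\begin{itemize}
\item NOR has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
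\item PURIFY has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
By copying nodes through trees of PURIFY gates, we may assume that each node feeds at most one gate.

Let $\operatorname{st}_{a,a'}(t):=\operatorname{st}(\frac{t-a}{a'-a})$, and define $\Theta:\R^m\to[0,1]^m$ gate by gate. For a NOR gate with inputs $k,l$ and output $j$, put
\[
\Theta_j(u):=(1-\operatorname{st}_{1/4,3/4}(u_k))(1-\operatorname{st}_{1/4,3/4}(u_l)).
\]
For a PURIFY gate with input $k$ and outputs $j,j'$, put $\Theta_j(u):=\operatorname{st}_{1/4,1/2}(u_k)$ and $\Theta_{j'}(u):=\operatorname{st}_{1/2,3/4}(u_k)$.

Read $u_j\le\frac14$ as $0$, $u_j\ge\frac34$ as $1$, and any other value as $\bot$. If $\norm{u-\Theta(u)}\le\frac14$, every node with $\Theta_j(u)\in\{0,1\}$ is read as $\Theta_j(u)$. All gates are then satisfied.

In place of Lemma~\ref{lem:ext} we use the explicit function $\varphi(u,v):=\sum_jv_j\chi_0(v_j^2)\Theta_j(u)$. It satisfies $\varphi(u,0)=0$ and $\nabla\varphi(u,0)=(0,\Theta(u))$. Its Hessian has bounded entries and a bounded number of nonzero entries in each row. So $\nabla\varphi$ is $\Lambda$-Lipschitz for an absolute constant $\Lambda$.

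With $\bar m:=\lceil\sqrt m\rceil$, run the construction of Thm.~\ref{thm:sim} with $\Phi_1(u)=\Phi_2(u)=\Theta(\bar mu)/\bar m$ and $\varphi_1=\varphi_2=\varphi(\bar m\,\cdot)/\bar m^2$. Here $D=0$ and $\bar m\le2\sqrt d$. If $\eps_0\le1/(8K^2)$, an $(\eps_0/\sqrt d)$-fixed point gives $\norm{\bar mu-\Theta(\bar mu)}\le\frac14$ by~\eqref{eq:decode}, and so solves the circuit.

It remains to describe the losses. Once $t_0$ is fixed, the construction uses the path $\bB([0,t_0])$ only through its starting point and conditions that are stable under small perturbations. We may therefore take its other vertices to be rational. Then $\tau$, $\xi$ and $\zeta$ are rational. The subdivision points, the splines, $R$, $T$ and $K$ can also be chosen rational. These are finitely many constants that do not depend on the circuit. Hence $f_1$ and $f_2$ are formulas of the stated kind, computable from the circuit in polynomial time. \qed

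\subsection{Proof of Corollary~\ref{cor:noobj}}

The devices run gradient descent on $\Psi$ from $0$. At a point $z$ they exchange rounded gradients and obtain $\hat g$ with $\norm{\hat g-\nabla\Psi(z)}\le\frac1{4P}$. If $\norm{\hat g}\le\frac3{4P}$ they stop, and then $\norm{\nabla\Psi(z)}\le1/P$. Otherwise they move to $z-\hat g/(2P)$. Since $\Psi$ is $2P$-smooth, this decreases $\Psi$ by at least
\[
\frac1{2P}\Big(\frac12\norm{\hat g}^2-\frac1{4P}\norm{\hat g}\Big)\ge\frac{\norm{\hat g}^2}{12P}.
\]
The total decrease is at most $P$. So the number of steps, and the norms of all iterates and local gradients, are polynomial in $P$. The protocol finds an $\eps_0$-fixed point with $P^{O(1)}$ bits, and Thm.~\ref{thm:wild}(ii) applies. \qed

\subsection{Proof of Theorem~\ref{thm:speed}}

Let $\mathcal D\subset\mathbb C$ be the open disc with diameter $[\mu,L]$, and let $c\in\mathcal D$. Identify $\mathbb C$ with $\R^2$, and evaluate $Q_\omega\ge0$ at $w=1$ and $g_k=c\,p_k(c)$. This gives
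\[
\operatorname{Re}q(c)\ge\frac{\operatorname{Re}[(L-\bar c)(c-\mu)]}{L-\mu}\sum_k\omega_k|p_k(c)|^2>0,
\]
since $\omega_1>0$ and $p_1=1$. So $q$ has no zero in $\mathcal D$, and $q\ge0$ on $[\mu,L]$. We may assume that $q(\mu)>0$.

We finish with the argument behind Rivlin's inequality~\cite{rivlin}. Let $z_1,\dots,z_{H-1}$ be the zeros of $q(c)/c$. They lie outside $\mathcal D\cup\{\mu\}$, which means that $\operatorname{Re}\frac1{z_j-\mu}\le\frac1{L-\mu}$. For $c=L/H\in[\mu,L]$ we get
\[
\Big|\frac{z_j-c}{z_j-\mu}\Big|\ge1-(c-\mu)\operatorname{Re}\frac1{z_j-\mu}\ge\frac{L-c}{L-\mu}\ge1-\frac1H .
\]
Multiplying over $j$ gives $q(c)/q(\mu)\ge\frac c\mu(1-\frac1H)^{H-1}\ge\frac\kappa{\mathrm eH}$. \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}

Consider a run with $g_k=B_kx_k$ and $0\preceq B_k\preceq LI$. Then $\ip{x_k}{g_k}\ge\norm{g_k}^2/L$, so
\begin{equation}\label{eq:uniform}
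w^\top J(\bB)w=\sum_kb_k\Big\langle x_k+\sum_{j<k}a_{kj}g_j,\,g_k\Big\rangle\ge\sum_{k,j}M_{kj}\ip{g_k}{g_j}
\end{equation}
whenever $b\ge0$. If the form of $M$ is nonnegative, its diagonal shows that $b\ge0$, and the right side is nonnegative. Lemma~\ref{lem:dual} gives tameness for every $\mu$.

Conversely, let $\hat g\in\R^H$ satisfy $\hat g^\top M\hat g<0$, and put $\vartheta:=(A+\frac1LI)\hat g$. In $\R^2$, let $w=(N,0)$, and let $B_k$ be $L$ times the orthogonal projection onto the line through $(\vartheta_k/N,1)$. Then $\ip{x_k}{g_k}=\norm{g_k}^2/L$, so~\eqref{eq:uniform} is an equality, whatever the signs of the $b_k$. By induction on $k$, as $N\to\infty$,
\[
g_k\to\Big(0,\ L\Big(\vartheta_k-\sum_{j<k}a_{kj}\hat g_j\Big)\Big)=(0,\hat g_k).
\]
So $w^\top J(\bB)w<0$ for some $N$. Perturb $\bB$ so that its eigenvalues lie in $(0,L)$ and this inequality persists. The perturbed tuple is admissible for all small $\mu$. For such $\mu$ our sign convention also holds, because $q'(0)=\sum_kb_k>0$. By Lemma~\ref{lem:dual} the method is wild. \qed

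\subsection{Proof of Corollary~\ref{cor:momentum}}

Let $t_l:=1+\beta+\dots+\beta^{l-1}$.

(i) Here $a_{kj}=\gamma t_{k-j}$ for $j<k$, and $b_k=\gamma t_{H+1-k}$. The quadratic form of $A+\frac1LI$ is
\[
F(g)=\frac{\norm g^2}L+\frac\gamma{2(1-\beta)}\Big[\Big(\sum_kg_k\Big)^2-\sum_{j,k}\beta^{|j-k|}g_jg_k\Big].
\]
The matrix $(\beta^{|j-k|})$ has row sums, and hence norm, at most $\frac{1+\beta}{1-\beta}$. So $F\ge0$ under the stated bound on $\gamma L$. Set $b_{H+1}:=0$. Since $A$ is lower triangular and $b$ is nonincreasing,
\[
g^\top Mg=\sum_{l=1}^H(b_l-b_{l+1})\,F(g_1,\dots,g_l,0,\dots,0)\ge0 .
\]

If the bound fails, let $g$ consist of $l$ entries $1$, then $l$ entries $-1$, then zeros. We have $\sum_kg_k=0$, and $\sum_{j,k}\beta^{|j-k|}g_jg_k/\norm g^2\to\frac{1+\beta}{1-\beta}$ as $l\to\infty$. Fix $l$ with $F(g)<0$. As $H\to\infty$, $b_k\to\gamma/(1-\beta)$ for all $k\le2l$, so $g^\top Mg<0$ for all large $H$. In both cases Thm.~\ref{thm:uniform} applies.

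(ii) Here $La_{kj}=t_{k-j+1}$ for $j<k$, and $Lb_k=t_{H+1-k}$. The principal submatrix of $L^2(M+M^\top)$ on the indices $H-3$ and $H-1$ is
\[
\begin{pmatrix}2t_4&t_2t_3\\ t_2t_3&2t_2\end{pmatrix}.
\]
Since $t_4=t_2(1+\beta^2)$, its determinant is $-t_2^2(\beta^4+2\beta^3-\beta^2+2\beta-3)$. The polynomial in parentheses equals $0.1041$ at $\beta=0.9$ and increases on $[0.9,1]$. So the determinant is negative, and Thm.~\ref{thm:uniform} applies. \qed

\subsection{Proof of Theorem~\ref{thm:maml}}

Here $J(\bB)=B_H(I-\alpha B_{H-1})\cdots(I-\alpha B_1)$. We argue with operator angles, as in~\cite{gustafson}. By (F), a symmetric matrix with spectrum in $(l,l')$, $l>0$, turns a nonzero vector by less than $\arcsin\frac{l'-l}{l'+l}$. In $\R^2$, every smaller angle can be attained in either direction, starting from any given vector.

The factors $I-\alpha B_k$ have spectrum in $(1-\alpha L,1-\alpha\mu)$, and $B_H$ has spectrum in $(\mu,L)$. So the left side of~\eqref{eq:angles} bounds the angle between $v$ and $J(\bB)v$. If it is at most $\pi/2$, then $v^\top J(\bB)v\ge0$ always. If it exceeds $\pi/2$, choose planar turns in the same direction whose sum lies in $(\pi/2,\pi)$. Then $v^\top J(\bB)v<0$. Lemma~\ref{lem:dual} gives the equivalence.

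For $H=2$, condition~\eqref{eq:angles} reads $\frac{\alpha(L-\mu)}{2-\alpha(L+\mu)}\le\frac{2\sqrt{\mu L}}{L+\mu}$, which rearranges to $\alpha\le\alpha_\star$. \qed

\end{document}
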